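\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\title{Quantum algorithms for nonlinear multivariate\\ Monte Carlo estimation: a squaring law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a smooth function of the mean of a $d$-dimensional Monte Carlo process. For the mean itself, the quadratic quantum speed-up is known to come with a factor polynomial in $d$. We determine how much of this factor is needed when only a function of the mean is wanted. If the covariance is at most the identity and the function has smoothness $s$ and $k\le d$ outputs, then error $\varepsilon$ takes $\Theta(k/\varepsilon+d/\varepsilon^{1/s})$ quantum queries, against $\Theta(k/\varepsilon^2+d/\varepsilon^{2/s})$ classical samples. Thus, for every dimension and every budget, the optimal quantum error is the square of the optimal classical error, up to constants that depend only on $s$. For scalar Gevrey functions the dimension becomes an additive cost, and the complexity is $\widetilde\Theta(d+1/\varepsilon)$. The algorithms rest on a general oracle conversion theorem. It shows that $N$ calls to an oracle depending smoothly on the mean can be simulated with $\O(N+dN^{1/s})$ queries, which is optimal. We also treat probability and phase oracles, arbitrary norms and noncommuting observables.
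\end{abstract}

\section{Introduction}

The vector of expectations produced by a Monte Carlo simulation is often an intermediate quantity. A regression coefficient is a function of a matrix of second moments, and the utility of a policy with several objectives is a function of its expected rewards. In such problems a process outputs a random vector $X\in\R^d$ with mean $\mu$, and we want $F(\mu)$ for a known map $F$.

If $d=1$ and the variance is at most one, $\O(1/\varepsilon)$ coherent runs of the process give $\mu$ to error $\varepsilon$ \cite{Mon15,KO23}, whereas $\Theta(1/\varepsilon^2)$ classical runs are needed. Cornelissen and Jerbi \cite{CJ21} showed that the $1/\varepsilon$ scaling extends to vectors, but is usually multiplied by a power of $d$. For covariance at most the identity and Euclidean error, the cost is $\widetilde\Theta(d/\varepsilon)$ \cite{CHJ22}. Two questions raised in \cite{CJ21} are when this overhead can be avoided, and what it costs to convert one phase or amplitude encoding into another.

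There is no overhead if $F$ is scalar and linear. If $F$ is scalar and nonlinear, the overhead appears in each of the direct uses of known estimators. Evaluating $F$ at an estimate of $\mu$ costs about $d/\varepsilon$. Correcting that value by an estimate of the linear Taylor term costs about $1/\varepsilon+d/\sqrt\varepsilon$. A classical low-bias estimator of $F(\mu)$ uses about $d$ samples to reach standard deviation $1/\sqrt d$, so running a univariate quantum estimator on it costs about $\sqrt d/\varepsilon$. At $\varepsilon=1/d$, none of these beats $d^{3/2}$, however smooth $F$ is. We show that the right answer there is $d^{1+1/s}$.

\paragraph{Main contributions}
We determine the query complexity of this problem; see Table~\ref{tab}. For $s$-smooth maps into $\R^k$, the optimal errors with $n$ quantum queries and with $n$ classical samples are
\begin{equation}\label{eq:main}
e_Q(n)=\Theta_s\Big(\min\Big\{1,\ \frac kn+\Big(\frac dn\Big)^{s}\Big\}\Big),\qquad
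e_C(n)=\Theta_s\Big(\min\Big\{1,\ \sqrt{\frac kn}+\Big(\frac dn\Big)^{s/2}\Big\}\Big).
\end{equation}
Hence $e_Q(n)=\Theta_s(e_C(n)^2)$, with no logarithmic factors. The known bound $d/n$ for the mean itself is the square of the classical $\sqrt{d/n}$, and is one end of this law. At the other end, take $k=1$ and $d=n^\alpha$ with $\alpha<1$. The dimension-free error $\O(1/n)$ is then attainable exactly when $s\ge1/(1-\alpha)$. This is also the classical threshold for the error $\O(1/\sqrt n)$.

The same method converts the process into any oracle that depends smoothly on its mean. After a one-time charge, each call costs a constant number of queries, whatever the dimension and whatever algorithm makes the calls.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|c|c}
Input & Task & Classical & Quantum\\\hline
Sampler & $s$-smooth $F$ into $\R^k$ & $\Theta(k/\varepsilon^2+d/\varepsilon^{2/s})$ & $\Theta(k/\varepsilon+d/\varepsilon^{1/s})$\\
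& scalar Gevrey $F$ & $\widetilde\Theta(1/\varepsilon^2+d)$ & $\widetilde\Theta(1/\varepsilon+d)$\\
& $N$ calls to an $s$-smooth oracle & -- & $\Theta(N+dN^{1/s})$\\\hline
Probability oracle & scalar $s$-smooth $F$ & $\widetilde\Theta(1/\varepsilon^2+d/\varepsilon^{2/s})$ & $\widetilde\Theta(1/\varepsilon+d/\varepsilon^{1/s})$\\
Phase oracle & scalar $s$-smooth $F$ & -- & $\widetilde\Theta(1/\varepsilon+d/\varepsilon^{1/s})$
\end{tabular}
\caption{Worst-case query complexities, from Theorems~\ref{thm:conv}--\ref{thm:gevrey} and~\ref{thm:lower}. Smoothness is measured in the Euclidean norm in the first three rows and in the maximum norm in the last two. The Gevrey order is any $\beta>1$. The constants, including how small $\varepsilon$ and how large $N$ must be, depend only on $s$ or $\beta$.}
\label{tab}
\end{table}

\paragraph{Quantum algorithms}
We first estimate $\mu$ roughly and replace $F$ by its Taylor polynomial. This polynomial has an unbiased estimator that reads about $d$ samples. We prepare those samples once, coherently, and keep them as a \emph{reservoir}. Theorem~\ref{thm:res} then simulates evolution under the expectation of the estimator and returns the reservoir intact. For an estimator that reads $m$ samples and has variance $v$, a unit of time costs $\O(\sqrt{mv})$ queries. Here $mv=\O(1)$, so the dimension drops out of the running cost. The estimator may be matrix-valued, and arbitrary gates may be interleaved with the evolution.

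\paragraph{Lower bounds}
We hide a codeword in the mean, and construct a smooth function that separates two cosets of the code. Low-degree polynomials cannot distinguish these cosets. At signal strength $\gamma$, the final state of an algorithm with $n$ queries is close to a polynomial of degree about $n\gamma$ in the quantum case and $n\gamma^2$ in the classical case. This gives both lower bounds in \eqref{eq:main}.

\paragraph{Related work}
Quantum estimators for the whole vector appear in \cite{CJ21,CHJ22,HWM22,Tan25}. Nested expectations are treated in \cite{BHSW25}, and a particular quadratic testing problem in \cite{CKO24}. We know of no earlier determination of the quantum complexity over smoothness classes in growing dimension.

The classical theory goes back to Ibragimov, Nemirovskii and Khas'minskii; see \cite{Nem00}. The rate $e_C$ for scalar functions in the Gaussian model is due to Koltchinskii and Zhilova \cite{KZ21}, and \cite{KL23,CK26} treat Banach spaces. The split-sample Taylor estimator and the use of bump functions on a packing come from this literature. We prove the classical bounds only to make the comparison self-contained.

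Keeping many samples in superposition is the idea behind Ambainis's algorithm \cite{Amb07} and the walk-based reflections of \cite{MNRS11}. Mean estimation from such reflections appears in \cite{Mon15,CH23}, and the Cayley transform of a random variable is used in \cite{KO23}. Our conversion theorem combines these ideas in a single transducer, in the sense of \cite{BJY24}. It never reflects about the whole reservoir. This avoids logarithmic losses and allows an individual call to cost much less than such a reflection.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the oracles, and Section~\ref{sec:problem} states the problems. Sections~\ref{sec:alg} and~\ref{sec:lb} contain the algorithms and the lower bounds. We give applications in Section~\ref{sec:app} and open questions in Section~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. The semidefinite order is $\preceq$. Subscripts on $\O$, $\Omega$ and $\Theta$ list the parameters on which constants depend, and a tilde hides powers of $\log(2d)$ and $\log(1/\varepsilon)$. The norm of a multilinear map is its largest norm on unit vectors. All Hilbert spaces are finite-dimensional. We count queries only, so every known unitary is free.

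\subsection{Types of oracle access}

\begin{definition}[Oracle types]
Let $\Omega$ be a known finite set.
\begin{enumerate}
\item A \textbf{sampler} for a distribution $p$ on $\Omega$ is a unitary $U$ with $U\ket0=\sum_\omega\sqrt{p(\omega)}\ket\omega\ket{g_\omega}$, where the $\ket{g_\omega}$ are unknown unit vectors of any dimension. A family of samplers $U_a$ is accessed through $\sum_a\proj a\otimes U_a$.
\item A \textbf{probability oracle} for $\mu\in[0,1]^d$ is a family of $d$ samplers, the $a$th of which flips a coin with mean $\mu_a$.
\item A \textbf{phase oracle} for $\mu\in[-\frac12,\frac12]^d$ is the map $\ket a\mapsto e^{\ii\mu_a}\ket a$.
\end{enumerate}
A quantum query applies the oracle or its inverse, possibly controlled. A classical query draws one sample from an adaptively chosen sampler.
\end{definition}

The distribution oracles of \cite{CJ21} are samplers with no garbage $\ket{g_\omega}$. For a Markov reward process of depth $T$ with known rewards, $T$ calls to the transition oracle give a sampler for the total reward.

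\subsection{Oracle conversion techniques}

Let $H$ be Hermitian. An \emph{$H$-circuit of duration $t$} is a product of known unitaries and gates $e^{-\ii\tau E\otimes H}$. Here each $E$ is a known projector on the remaining registers, and the known real numbers $\tau$ satisfy $\sum|\tau|\le t$. An algorithm with $N$ queries to $e^{\ii H}$ is such a circuit of duration $N$, once its measurements are deferred. Replacing $H$ by $H'$ changes the circuit by at most $t\norm{H-H'}$ in operator norm.

To \emph{simulate a circuit with error $\delta$} is to reproduce its output within trace distance $\delta$ on every input, including inputs entangled with a reference. We use the following lemma of Belovs, Jeffery and Yolcu \cite{BJY24}.

\begin{lemma}[Removing a catalyst]\label{lem:cat}
Let $S$ be a unitary on $\mathcal K\oplus\mathcal L$, and let $K\ge1$ be an integer. There is a circuit with $K$ controlled calls to $S$ such that, whenever $S(\xi\oplus v)=\xi'\oplus v$, it maps $\xi$ to within distance $2\norm v/\sqrt K$ of $\xi'$, with ancillas in a fixed state.
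\end{lemma}

\begin{proof}
Work in $(\C^K\otimes\mathcal K)\oplus\mathcal L$, and let $\ket+$ be the uniform superposition in $\C^K$. For $j=1,\dots,K$, apply $S$ to $(\ket j\otimes\mathcal K)\oplus\mathcal L$. This maps $\ket+\xi\oplus v/\sqrt K$ to $\ket+\xi'\oplus v/\sqrt K$. Omitting $v/\sqrt K$ from both sides costs at most $2\norm v/\sqrt K$.
\end{proof}

\section{Nonlinear multivariate Monte Carlo estimation}\label{sec:problem}

\subsection{Smooth functions}

Fix a norm on $\R^d$ and a closed convex set $\mathcal D$ that is known to contain $\mu$. Let $s>0$ and $\ell=\lceil s\rceil-1$. A map $F$ that is $\ell$ times continuously differentiable near $\mathcal D$ is \emph{$s$-smooth} if, for all $x,y\in\mathcal D$,
\[
\norm{D^jF(x)}\le1\quad(0\le j\le\ell),\qquad \norm{D^\ell F(x)-D^\ell F(y)}\le\norm{x-y}^{s-\ell}.
\]
Outputs in $\R^k$ carry the Euclidean norm, and matrices carry the operator norm. For $c\in\mathcal D$, let $P_c$ be the Taylor polynomial of degree $\ell$ at $c$. Taylor's theorem gives
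\begin{equation}\label{eq:taylor}
\norm{F(\mu)-P_c(\mu)}\le\norm{\mu-c}^s.
\end{equation}
A scalar $F$ is \emph{Gevrey of order $\beta\ge1$} if $\norm{D^jF(x)}\le(j!)^\beta$ for all $j\ge1$ and $x\in\mathcal D$.

\subsection{Access models}

In the \emph{Euclidean case}, $\mathcal D$ is the Euclidean unit ball and $F$ maps into $\R^k$, with $k\le d$. We are given a sampler for a random vector $X\in\Omega\subset\R^d$ with mean $\mu\in\mathcal D$ and $\Cov X\preceq I$.

In the \emph{coordinate case}, we are given a probability or phase oracle for $\mu$. Then $\mathcal D$ is the corresponding cube, the norm is $\norm\cdot_\infty$, and $F$ is scalar.

In either case, $e_Q(n)$ is the infimum of the $\varepsilon$ with the following property. For every $s$-smooth $F$ (and every $\Omega$), some algorithm with $n$ quantum queries outputs $F(\mu)$ to error $\varepsilon$ with probability at least $2/3$, on every admissible oracle. We define $e_C(n)$ in the same way with classical queries.

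\subsection{Smooth oracles}

In the Euclidean case, we call $e^{\ii H(\mu)}$ an \emph{$s$-smooth oracle} if $H$ is an $s$-smooth map into the Hermitian matrices of any size and, for $1\le j\le\ell$, $x\in\mathcal D$ and unit vectors $h_2,\dots,h_j$,
\begin{equation}\label{eq:column}
\sum_{a=1}^d\big(D^jH(x)(e_a,h_2,\dots,h_j)\big)^2\preceq I.
\end{equation}
This condition is automatic when $H=\sum_yF_y\proj y$ for $s$-smooth scalar functions $F_y$, because each diagonal entry of the sum is the squared norm of a linear functional. So the definition covers the phase oracle of any finite family of smooth functions. Taking $F_y=\langle y,F\rangle$ with $|y|\le1$ gives a lattice oracle for $F(\mu)$, as in \cite{CJ21}. Tensoring with a Pauli matrix gives probability oracles with smooth rotation angles.

\section{Quantum algorithms}\label{sec:alg}

We proceed in three steps. Section~\ref{sec:res} turns an unbiased estimator into an oracle. Section~\ref{sec:est} constructs unbiased estimators of Taylor polynomials, and Section~\ref{sec:read} extracts classical estimates. The results are collected in Section~\ref{sec:results}.

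\subsection{Oracle conversion from a reservoir}\label{sec:res}

Choose $m$ samplers from a family, with repetitions allowed. Let $\psi_1,\dots,\psi_m$ be the states they prepare, and put $\Psi=\psi_1\otimes\dots\otimes\psi_m$.

\begin{theorem}[Conversion from an estimator to an oracle]\label{thm:res}
Let $M$ be a known Hermitian operator on a system register and the $m$ reservoir registers. Let $H=\bra\Psi M\ket\Psi$, an operator on the system, and suppose that a known $R>0$ satisfies
\[
m\,\bra\Psi(M-H\otimes I)^2\ket\Psi\preceq R^2I.
\]
Then every $H$-circuit of duration $t$ can be simulated with error $\delta$ using $m+2\lceil16tR/\delta^2\rceil$ queries.
\end{theorem}

Usually $M=\sum_{\boldsymbol\omega}M(\boldsymbol\omega)\otimes\proj{\boldsymbol\omega}$ for a Hermitian-valued function of the $m$ outcomes, with the identity on the garbage. In that case $H=\E M$, and the hypothesis reads $m\,\E(M-H)^2\preceq R^2I$.

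\begin{proof}
We spend $m$ queries on preparing $\Psi$. Let $\mathcal K$ be the tensor product of the circuit's workspace and the reservoir.

\emph{Small steps.} For Hermitian $A$ we have $(I-\ii A)(I+\ii A)^{-1}=e^{-2\ii A}+\O(\norm A^3)$, and $\norm H\le\norm M$ is a known bound. By subdividing the evolutions, we approximate the circuit to within $\delta/2$ by $W_LC_L\cdots W_1C_1W_0$. The $W_q$ are known, and
\[
C_q=(I-\ii H_q)(I+\ii H_q)^{-1},\qquad H_q=\lambda_qE_q\otimes H,\qquad\lambda_q\ne0,\qquad\sum_q|\lambda_q|\le t/2.
\]
Put $M_q=\lambda_qE_q\otimes M$. The number of steps $L$ will not affect the query count.

\emph{The query.} Let $\Pi_i=I-\proj{\psi_i}$ act on the $i$th reservoir register. Define a projector $\Pi$ on $\C^m\otimes\mathcal K$ and an isometry $J:\mathcal K\to\C^m\otimes\mathcal K$ by
\[
\Pi=\sum_{i=1}^m\proj i\otimes\Pi_i,\qquad Ju=\frac1{\sqrt m}\sum_{i=1}^m\ket i\otimes u.
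\]
A controlled application of $I-2\Pi$ takes two queries. Controlled on $i$, we move register $i$ into the query register, undo its sampler, reflect about $\ket0$, and reverse the first two operations.

\emph{A known unitary for each step.} Put $\eta_q=\sqrt{|\lambda_q|R}$. Define linear maps $B_+$ and $B_-$ on $\mathcal K\oplus(\C^m\otimes\mathcal K)$ by
\[
B_\pm(u\oplus w)=\big(u\pm\ii(M_qu-J^\dagger w)\big)\oplus\big(\eta_qJu\pm\ii w/\eta_q\big).
\]
Since $M_q$ is Hermitian,
\[
\norm{B_+(u\oplus w)}^2-\norm{B_-(u\oplus w)}^2
=4\operatorname{Re}\langle u,\ii(M_qu-J^\dagger w)\rangle+4\operatorname{Re}\langle Ju,\ii w\rangle=0.
\]
In particular, if $B_+$ kills $u\oplus w$ then so does $B_-$. Adding the two equations gives $u=0$, and then $w=0$. Hence $B_+$ is invertible and $V_q=B_-B_+^{-1}$ is unitary. It does not depend on the samplers.

\emph{The catalyst.} Let $\phi$ be the unit vector on which $C_q$ acts. Set
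\[
u=(I+\ii H_q)^{-1}\phi\otimes\Psi,\qquad f=(M_q-H_q)u.
\]
Then $\norm u\le1$, $\Pi Ju=0$ and $\norm f^2\le\lambda_q^2R^2/m$. By the definition of $H$, we also have $\prod_i(I-\Pi_i)f=0$. Therefore $f$ is the sum of the orthogonal vectors $f_i=\Pi_i\prod_{j<i}(I-\Pi_j)f$. The vector $w=\sqrt m\sum_i\ket i\otimes f_i$ satisfies
\[
\Pi w=w,\qquad J^\dagger w=f,\qquad\norm w^2=m\norm f^2\le\lambda_q^2R^2.
\]
In particular $M_qu-J^\dagger w=H_qu$. With $v_q=\eta_qJu+\ii w/\eta_q$, the definition of $V_q$ now gives
\begin{equation}\label{eq:step}
V_q\big((\phi\otimes\Psi)\oplus v_q\big)=(C_q\phi\otimes\Psi)\oplus(I-2\Pi)v_q.
\end{equation}
The two terms of $v_q$ are orthogonal, so $\norm{v_q}^2\le2|\lambda_q|R$.

\emph{All steps together.} Let $\mathcal L$ be the direct sum of $L$ copies of $\C^m\otimes\mathcal K$. Define a unitary $S$ on $\mathcal K\oplus\mathcal L$ as follows. First apply $W_0,V_1,W_1,\dots,V_L,W_L$ in this order, where $W_q$ acts on $\mathcal K$ and $V_q$ acts on $\mathcal K$ and the $q$th copy. Then apply $I-2\Pi$ to every copy. This last operation is a single controlled reflection, so $S$ takes two queries.

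Let $v=v_1\oplus\dots\oplus v_L$. By \eqref{eq:step}, the input and output of the subdivided circuit satisfy
\[
S\big((\phi_{\rm in}\otimes\Psi)\oplus v\big)=(\phi_{\rm out}\otimes\Psi)\oplus v,\qquad\norm v^2\le tR.
\]
Lemma~\ref{lem:cat} with $K=\lceil16tR/\delta^2\rceil$ adds error at most $\delta/2$. A reference system can be included in the workspace, since all the operators above act trivially on it.
\end{proof}

\subsection{Computation of the Taylor polynomial}\label{sec:est}

We now need estimators for which the number of samples times the variance is bounded. The first is the split-sample estimator of the classical theory; see \cite{KL23}. Throughout, $c$ is a known point and $h=\mu-c$.

\begin{lemma}[Unbiased estimator from one sampler]\label{lem:unb}
Fix a norm on $\R^d$. For $0\le j\le\ell$, let $T_j$ be a symmetric $j$-linear map into the Hermitian matrices. Suppose that for $j\ge1$ and all unit vectors $h_2,\dots,h_j$,
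\[
\E\big[T_j(X-\mu,h_2,\dots,h_j)^2\big]\preceq\alpha_j^2I.
\]
For $i\in[\ell]$, let $Z_i+c$ be the average of a fresh block of $b_i=\lceil n/i^2\rceil$ samples, and suppose that $\E\norm{Z_i}^2\le\kappa^2$. Then $M=\sum_{j=0}^\ell T_j(Z_1,\dots,Z_j)$ reads at most $2n+\ell$ samples, and
\[
\E M=\sum_{j=0}^\ell T_j(h,\dots,h),\qquad
\norm{\E(M-\E M)^2}^{1/2}\le\frac1{\sqrt n}\sum_{j=1}^\ell j^{3/2}\alpha_j\kappa^{j-1}.
\]
\end{lemma}

\begin{proof}
The sample count follows from $\sum i^{-2}<2$, and the mean from independence. For the variance, write
\begin{equation}\label{eq:tele}
T_j(Z_1,\dots,Z_j)-T_j(h,\dots,h)=\sum_{i=1}^jT_j(Z_1,\dots,Z_{i-1},Z_i-h,h,\dots,h).
\end{equation}
Applied to a fixed unit vector, the summands are martingale differences, and hence orthogonal in $L^2$. Condition on $Z_1,\dots,Z_{i-1}$, and note that $\norm h\le\kappa$ by Jensen's inequality. This bounds the second moment of the $i$th summand by $\alpha_j^2\kappa^{2(j-1)}/b_i$. We have $\sum_{i\le j}1/b_i\le j^3/n$, and the triangle inequality over $j$ finishes the proof.
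\end{proof}

In the Euclidean case, every $c\in\mathcal D$ and $n\ge d$ give $\E|Z_i|^2\le4+\ell^2$. Thus
\begin{equation}\label{eq:rate}
\alpha_1,\dots,\alpha_\ell\le1\quad\Longrightarrow\quad m=\O_\ell(n),\qquad\norm{\E(M-\E M)^2}=\O_\ell(1/n),
\end{equation}
and Theorem~\ref{thm:res} applies with $R=\O_\ell(1)$. If $\ell=0$, then $M$ is a known constant and no simulation is needed.

In the coordinate case, a sample reveals only one coordinate. Equal sample sizes are then inefficient, and the right allocation depends on the unknown $\mu$. We find it with a short classical experiment.

\begin{lemma}[Unbiased estimator from $d$ coins]\label{lem:coins}
Let $c\in[0,1]^d$ and $n\ge d$. Let $T_0,\dots,T_\ell$ be real symmetric forms, where $T_j$ is $j$-linear and has norm at most one with respect to $\norm\cdot_\infty$. After $\O_\ell(d\log(2d))$ classical queries, we can choose an unbiased estimator $M$ of $\sum_jT_j(h,\dots,h)$ that reads $\O_\ell(n)$ fresh coin flips. With probability at least $0.95$ over this choice, $\Var M=\O_\ell(1/n)$.
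\end{lemma}

\begin{proof}
Form a vector $Y$ by flipping every coin once, subtracting $c$, and adding a uniform vector in $\{-1,1\}^d$. Let $Y_2,\dots,Y_\ell$ be independent copies of $Y$. For $j\in[\ell]$ and $a\in[d]$, put
\[
G_{j,a}=T_j(e_a,Y_2,\dots,Y_j),\qquad\nu_{j,a}=(\E G_{j,a}^2)^{1/2}.
\]
Since $\norm Y_\infty\le2$, we always have $\sum_a|G_{j,a}|\le2^{j-1}$.

The centered coordinates of the $Y_i$ are independent, bounded by $2$, and have variance at least one. Lemma~\ref{lem:bonami} therefore gives $\E G_{j,a}^4\le25^\ell\nu_{j,a}^4$. By the Paley--Zygmund inequality, $|G_{j,a}|\ge\nu_{j,a}/2$ with probability at least $p_0=\frac9{16}25^{-\ell}$.

Repeat the experiment $\O_\ell(\log(2d))$ times, and let $w_a$ be $4/p_0$ times the observed average of $\sum_j|G_{j,a}|$. Then $\sum_aw_a=\O_\ell(1)$. By Chernoff's bound and a union bound, with probability at least $0.95$ each of the events $|G_{j,a}|\ge\nu_{j,a}/2$ occurs in at least a $p_0/2$ fraction of the repetitions. In that case $w_a\ge\nu_{j,a}$ for all $j$ and $a$.

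Now take $\ell$ fresh blocks, each containing $b_a=1+\lceil nw_a\rceil$ flips of coin $a$. Let $Z_i+c$ be the vector of frequencies in block $i$, and let $M=\sum_jT_j(Z_1,\dots,Z_j)$. This is unbiased and reads $\O_\ell(n)$ flips.

The second moment of a multilinear form in independent vectors is a quadratic form in the tensor product of their second moment matrices. It is therefore monotone in each of those matrices. Both $hh^T$ and $\E Z_iZ_i^T$ are at most $\E YY^T$. As the coordinates of $Z_i-h$ are independent and centered, each summand in \eqref{eq:tele} has second moment at most
\[
\sum_a\frac{\nu_{j,a}^2}{b_a}\le\frac1n\sum_aw_a=\O_\ell(1/n).\qedhere
\]
\end{proof}

\subsection{Reading out the estimate}\label{sec:read}

As in \cite{CJ21}, we read a vector off its lattice oracle by Jordan's Fourier method \cite{Jor05,GAW19}. We use the sine state of \cite{BDM99}, which gives a mean square bound.

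\begin{lemma}[Fourier readout]\label{lem:read}
Let $v\in\R^k$ lie in a known bounded set, and let $t>0$. There is a finite subset $G$ of the unit ball such that, for $H=\sum_{y\in G}\langle y,v\rangle\proj y$, an $H$-circuit of duration $t$ followed by a measurement gives $\widehat v$ with $\E|\widehat v-v|^2\le(4\pi k/t)^2$.
\end{lemma}

\begin{proof}
Let $G=\{0,\dots,K\}^k/(K\sqrt k)$, where $K$ is so large that every $\theta_a=tv_a/(K\sqrt k)$ lies in $[-\pi/2,\pi/2]$. Prepare each of the $k$ coordinates with amplitudes
\[
\zeta_j=\sqrt{\tfrac2{K+2}}\,\sin\tfrac{\pi(j+1)}{K+2},\qquad0\le j\le K.
\]
After applying $e^{\ii tH}$, coordinate $a$ is in the state $\sum_j\zeta_je^{\ii j\theta_a}\ket j$. Embed it in $\C^{K+2}$ and measure in the Fourier basis, obtaining an angle $\widehat\theta_a\in(-\pi,\pi]$. Orthogonality of characters gives
\[
\E\cos(\widehat\theta_a-\theta_a)=\sum_{j<K}\zeta_j\zeta_{j+1}=\cos\frac\pi{K+2}.
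\]
Since $x^2\le16(2-2\cos x)$ for $|x|\le3\pi/2$, we get $\E(\widehat\theta_a-\theta_a)^2\le16\pi^2/K^2$. Output $\widehat v_a=K\sqrt k\,\widehat\theta_a/t$.
\end{proof}

A first consequence supplies the center of the Taylor expansion. Up to logarithmic factors, it is known from \cite{CHJ22,Tan25}.

\begin{lemma}[Preliminary estimate]\label{lem:loc}
In the Euclidean case, for $0<r\le1$, $\O_\delta(d/r)$ queries give a point $c\in\mathcal D$ such that $|c-\mu|\le r$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:read} with $v=\mu$ and $t=4\pi d/(r\sqrt{\delta/2})$, together with Markov's inequality. Simulate the circuit with error $\delta/2$ by Theorem~\ref{thm:res}, taking $m=1$, $M=\sum_y\langle y,X\rangle\proj y$ and $R=1$. Finally, project the estimate onto $\mathcal D$.
\end{proof}

\subsection{Results}\label{sec:results}

\begin{theorem}[Conversion to smooth oracles]\label{thm:conv}
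In the Euclidean case, any algorithm that makes $N\ge1$ calls to an $s$-smooth oracle can be simulated with error $\delta$ using $\O_{s,\delta}(N+dN^{1/s})$ queries to the sampler.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:loc} with $r=(\delta/(3N))^{1/s}$ and failure probability $\delta/3$. If it succeeds, \eqref{eq:taylor} shows that replacing $H(\mu)$ by its Taylor polynomial $P_c(\mu)$ changes the circuit by at most $Nr^s=\delta/3$.

For Hermitian matrices $A_a$, the condition $\Cov X\preceq I$ implies
\[
\E\Big(\sum_a(X-\mu)_aA_a\Big)^2\preceq\sum_aA_a^2.
\]
Indeed, writing $I-\Cov X$ as a sum of real matrices $uu^T$ expresses the difference as a sum of squares of Hermitian matrices. By \eqref{eq:column}, Lemma~\ref{lem:unb} thus applies to $T_j=D^jH(c)/j!$ with $\alpha_j\le1$. Take $n=d$ in \eqref{eq:rate}. Theorem~\ref{thm:res} simulates the modified circuit with error $\delta/3$ using $\O_{s,\delta}(d+N)$ queries.
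\end{proof}

\begin{theorem}[Estimation of smooth functions]\label{thm:upper}
In the Euclidean case,
\[
e_Q(n)=\O_s\big(k/n+(d/n)^s\big),\qquad e_C(n)=\O_s\big(\sqrt{k/n}+(d/n)^{s/2}\big).
\]
For probability oracles, the same bounds hold with $k=1$ and with $d\log(2d)$ in place of $d$. That quantum bound also holds for phase oracles.
\end{theorem}

\begin{proof}
Outputting zero has error at most one. So it suffices to use $\O_s(n)$ queries, assuming $n\ge d$ in the Euclidean case and $n\ge d\log(2d)$ in the coordinate case. We make each of the failure probabilities and simulation errors below at most $0.05$.

\emph{Euclidean case.} Lemma~\ref{lem:loc} gives $c$ with $|c-\mu|\le d/n$. By \eqref{eq:taylor}, the vector $v=P_c(\mu)$ is within $(d/n)^s$ of $F(\mu)$. We estimate $v$ to error $\O(k/n)$ by Lemma~\ref{lem:read} with $t=n$. To simulate that circuit, apply Lemma~\ref{lem:unb} to
\[
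T_j=\frac1{j!}\sum_{y\in G}\langle y,D^jF(c)\rangle\proj y.
\]
Here $\alpha_j\le1$, because $|y|\le1$ and $\Cov X\preceq I$. By \eqref{eq:rate} and Theorem~\ref{thm:res}, the simulation takes $\O_s(n)$ queries.

Classically, let $c$ be the projection onto $\mathcal D$ of the average of $n$ samples, so that $|c-\mu|=\O(\sqrt{d/n})$. Evaluate the estimator of Lemma~\ref{lem:unb} for all $k$ coordinates of $P_c(\mu)$ on the same fresh blocks. By \eqref{eq:rate}, the total variance is $\O_s(k/n)$.

\emph{Probability oracles.} Estimate each coordinate by the median of $\O(\log(2d))$ runs of Lemma~\ref{lem:loc} in dimension one, and project onto $\mathcal D$. With $\O(n)$ queries, this gives $\norm{c-\mu}_\infty\le r=d\log(2d)/n$. Lemma~\ref{lem:coins} provides an unbiased estimator $M$ of $P_c(\mu)$ with $m=\O_s(n)$ and $m\Var M=\O_s(1)$. Apply Theorem~\ref{thm:res} to $\sum_yyM\proj y$, and Lemma~\ref{lem:read} with $k=1$ and $t=n$. The total error is $\O(1/n+r^s)$. Classically, Hoeffding's inequality gives $\norm{c-\mu}_\infty=\O(\sqrt r)$, and we output $M$.

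\emph{Phase oracles.} A Hadamard test uses one query to give coins with means $(1+\sin\mu_a)/2$. The inverse change of variables acts coordinatewise and has bounded derivatives of each order on the relevant cube. Its derivatives with respect to $\norm\cdot_\infty$ are thus bounded independently of $d$. By the chain rule, its composition with $F$ is $s$-smooth after division by a constant depending on $s$. The argument for probability oracles applies unchanged on this smaller cube.
\end{proof}

For very smooth functions, a classical preliminary estimate is enough. The result then holds in every norm, with the dimension replaced by the classical sample size needed for constant error.

\begin{theorem}[Gevrey functions in any norm]\label{thm:gevrey}
Fix a norm on $\R^d$, and let $F$ be Gevrey of order $\beta\ge1$ on a closed convex set $\mathcal D\ni\mu$. Suppose that known numbers $\sigma>0$ and $d_*\ge1$ satisfy the following conditions.
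\begin{enumerate}
\item Every linear functional of norm one has variance at most $\sigma^2$ on $X$.
\item The average $\overline X_b$ of $b\ge d_*$ samples satisfies $\E\norm{\overline X_b-\mu}^2\le d_*/b$.
\end{enumerate}
Then, for $\varepsilon\le1/2$, we can estimate $F(\mu)$ to error $\varepsilon$ with probability at least $2/3$ using
\[
\O_\beta\big(\sigma/\varepsilon+d_*\log^{2\beta}(1/\varepsilon)\big)
\]
queries. Classically, the same holds with $\sigma^2/\varepsilon^2$ in place of $\sigma/\varepsilon$. In the Euclidean case one can take $\sigma=1$ and $d_*=d$.
\end{theorem}

\begin{proof}
Put $\ell=\lceil\log_2(1/\varepsilon)\rceil$, $r=(\ell+1)^{1-\beta}/4$ and $n=\lceil40d_*\ell^2/r^2\rceil$. Let $c$ be a nearest point of $\mathcal D$ to the average of $n$ samples. Markov's inequality gives $\norm{c-\mu}\le r$ with probability at least $0.9$. On this event, Lemma~\ref{lem:unb} applies to $T_j=D^jF(c)/j!$ with $\kappa=2r$ and $\alpha_j=\sigma(j!)^{\beta-1}$. Since $j!\le j^{j-1}$,
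\[
(j!)^{\beta-1}(2r)^{j-1}\le2^{1-j}\qquad(1\le j\le\ell+1).
\]
So the estimator reads at most $3n$ samples and has variance $\O(\sigma^2/n)$. Its bias for $F(\mu)$ is at most $((\ell+1)!)^{\beta-1}r^{\ell+1}\le4^{-\ell}r\le\varepsilon/4$.

Apply Theorem~\ref{thm:res} with $R=\O(\sigma)$, and Lemma~\ref{lem:read} with $k=1$ and $t=\O(1/\varepsilon)$. Classically, increase $n$ by $\O(\sigma^2/\varepsilon^2)$ and output the estimator itself.
\end{proof}

\section{Lower bounds}\label{sec:lb}

All the lower bounds come from one decision problem. We first show that it is hard, and then encode it in a smooth function.

\subsection{Distinguishing two cosets of a code}

We identify $\mathbb F_2^d$ with $\{-1,1\}^d$.

\begin{lemma}[Two separated cosets]\label{lem:code}
For every $d\ge1$, there are disjoint nonempty sets $C_0,C_1\subseteq\{-1,1\}^d$ with two properties. Distinct points of $C_0\cup C_1$ differ in at least $d/20$ coordinates. Every polynomial of degree less than $d/20$ has the same average on $C_0$ and on $C_1$.
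\end{lemma}

\begin{proof}
Choose a uniform subspace $C$ of dimension $\lfloor d/2\rfloor+1$ and a uniform hyperplane $C_0\subset C$. Put $C_1=C\setminus C_0$. A fixed nonzero vector lies in $C$ with probability at most $2^{1-d/2}$, and the same is true for $C_0^\perp$. The number of nonzero vectors of weight less than $d/20$ is at most $2^{0.29d}$, and is zero if $d\le20$. By a union bound, some choice leaves all of them outside both $C$ and $C_0^\perp$. This gives the first property. It also shows that each nonconstant character of degree less than $d/20$ averages to zero on every coset of $C_0$, which gives the second.
\end{proof}

For $z\in\{-1,1\}^d$ and $0<\gamma\le1$, write $\gamma=\sin2\theta$ with $\theta\in(0,\pi/4]$. We use the following oracles.
\begin{enumerate}
\item The probability oracle that, controlled on $a$, rotates a qubit by the angle $\pi/4+\theta z_a$. Its coins have means $(1+\gamma z_a)/2$.
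\item The sampler that prepares a uniform superposition over $a$ and then applies that rotation. We read its outcome as $X=\pm\sqrt d\,e_a$, with the sign given by the coin. Its mean is $\mu_z=\gamma z/\sqrt d$, and $\E XX^T=I$.
\item The phase oracle for $\gamma z/2$.
\end{enumerate}

The next proof uses the polynomial method \cite{BBC01}, with a truncation of weak queries in the spirit of \cite{CGM09}.

\begin{lemma}[Hardness of distinguishing the cosets]\label{lem:hard}
With any of these oracles, deciding whether $z\in C_0$ or $z\in C_1$ with success probability $2/3$ takes more than $10^{-5}d/\gamma$ quantum queries. With the first two, it takes more than $10^{-5}d/\gamma^2$ classical queries.
\end{lemma}

\begin{proof}
Suppose that an algorithm makes $n$ queries, where $n$ is at most the stated number. Let $\Phi(z)$ be its purified final state, and put $D=\lceil d/40\rceil$. We claim that $\Phi(z)$ is within $0.03$ of a vector-valued polynomial of degree at most $D-1$, for all $z\in\{-1,1\}^d$.

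Every quantum query, including an inverse or controlled one, has the form $A+B(z)$, where $B$ is linear, $\norm A\le1$ and $\norm{B(z)}\le\gamma$. Expand the product of the queries. The terms with at least $D$ factors $B(z)$ have total norm at most
\[
\sum_{j\ge D}\binom nj\gamma^j\le\sum_{j\ge1}(en\gamma/D)^j\le0.03.
\]

A purified classical query appends a fresh qubit in the state $\cos\theta\ket++z_a\sin\theta\ket-$, where $\ket\pm=(\ket1\pm\ket0)/\sqrt2$. Expanding gives
\[
\Phi(z)=\sum_{S\subseteq[n]}(\cos\theta)^{n-|S|}(\sin\theta)^{|S|}\Phi_S(z),
\]
where $\Phi_S$ is a unit vector and a polynomial of degree at most $|S|$. The $\Phi_S(z)$ are pairwise orthogonal. At the last query where two sets differ, the appended qubits are orthogonal, and the same isometries are applied afterwards. Hence the terms with $|S|\ge D$ have squared norm
\[
\Pr[\mathrm{Bin}(n,\sin^2\theta)\ge D]\le n\gamma^2/D\le0.03^2.
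\]

This proves the claim. The acceptance probability is therefore within $0.07$ of a polynomial of degree at most $2(D-1)<d/20$. By Lemma~\ref{lem:code}, its averages on $C_0$ and $C_1$ differ by at most $0.14$. A correct algorithm needs a difference of at least $1/3$.
\end{proof}

\subsection{Smooth functions that separate the cosets}

\begin{lemma}[Separating function]\label{lem:bump}
There is a scalar function, $s$-smooth on Euclidean $\R^d$, that equals $c_s\gamma^s$ at $\mu_z$ for $z\in C_0$ and vanishes at $\mu_z$ for $z\in C_1$. For $\gamma=1$ and $\beta>1$, there is also a Gevrey function of order $\beta$ taking the values $c_\beta$ and $0$ at these points. The positive constants $c_s$ and $c_\beta$ do not depend on $d$ or $\gamma$.
\end{lemma}

\begin{proof}
Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. Put $\rho=\gamma/5$ and
\[
F(x)=\rho^s\sum_{z\in C_0}\varphi(|x-\mu_z|^2/\rho^2).
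\]
The points $\mu_z$ with $z\in C_0\cup C_1$ are at distance at least $2\gamma/\sqrt{20}>2\rho$ from each other. So the summands have disjoint supports, and $F$ takes the values $\rho^s$ and $0$ on the two cosets.

A derivative of $\varphi(|x|^2)$ along a line can be computed in a plane containing that line and the origin. Its size is thus bounded independently of $d$. By polarization, which costs a factor at most $e^j$, the same holds for the $j$th derivative as a multilinear form. Hence $\norm{D^jF}=\O_s(\rho^{s-j})$ for $j\le\ell+1$, and
\[
\norm{D^\ell F(x)-D^\ell F(y)}=\O_s\big(\rho^{s-\ell}\min\{1,|x-y|/\rho\}\big)=\O_s(|x-y|^{s-\ell}).
\]
Dividing by a constant makes $F$ $s$-smooth.

For the second statement, choose $\beta'\in(1,\beta)$ and a bump $\varphi$ with $|\varphi^{(j)}|\le A^{j+1}(j!)^{\beta'}$ for some $A$. Such bumps exist, and bounds of this form are preserved under composition with a polynomial on a compact set. With $\rho=1/5$, the same argument gives $\norm{D^jF}\le A_1^{j+1}(j!)^{\beta'}=\O_\beta((j!)^\beta)$, uniformly in $j$ and $d$.
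\end{proof}

\subsection{Results}

\begin{theorem}[Query complexity lower bounds]\label{thm:lower}
The following bounds hold even for oracles with no garbage.
\begin{enumerate}
\item In the Euclidean case, and in the coordinate case with $k=1$,
\[
e_Q(n)=\Omega_s\big(\min\{1,k/n+(d/n)^s\}\big).
\]
For samplers and probability oracles, $e_C(n)=\Omega_s(\min\{1,\sqrt{k/n}+(d/n)^{s/2}\})$.
\item For $\beta>1$ and $\varepsilon\le\varepsilon_0(\beta)$, estimating Gevrey functions of order $\beta$ in the Euclidean case takes $\Omega_\beta(d+1/\varepsilon)$ quantum queries and $\Omega_\beta(d+1/\varepsilon^2)$ classical queries in the worst case.
\item For $N\ge N_0(s)$, simulating $N$ calls to an $s$-smooth oracle with error $1/6$ takes $\Omega_s(N+dN^{1/s})$ queries in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\gamma=\min\{1,10^{-5}d/n\}$ in the quantum case, and its square root in the classical case. Estimating the function of Lemma~\ref{lem:bump} to error less than $c_s\gamma^s/2$ would contradict Lemma~\ref{lem:hard}. This gives the terms involving $d$ in the Euclidean case. In the coordinate case, compose that function with $x\mapsto(2x-\mathbf1)/\sqrt d$ for probability oracles, or with $x\mapsto2x/\sqrt d$ for phase oracles. Both maps are affine and $2$-Lipschitz from the maximum norm to the Euclidean norm, so only $c_s$ changes.

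For the terms involving $k$, place the instances of dimension $k$ in the first $k$ coordinates. Define $\gamma$ with $k$ in place of $d$, and use the $s$-smooth map $F(x)=(x_1,\dots,x_k)/2$. An estimate with error less than $\gamma/10$ determines the codeword, again contradicting Lemma~\ref{lem:hard}. This proves the first statement.

The second statement follows from this linear function with $k=1$, together with the Gevrey function of Lemma~\ref{lem:bump}.

For the third, phase estimation with $N$ controlled calls to $e^{\ii F(\mu)}$ gives a scalar $F(\mu)\in[-1,1]$ to error $\O(1/N)$ with probability at least $5/6$. If every such algorithm can be simulated with $n$ queries, then $e_Q(n)=\O(1/N)$. Now apply the first statement.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives \eqref{eq:main}, and hence the following.

\begin{corollary}[Squaring law]
In the Euclidean case, $e_Q(n)=\Theta_s(e_C(n)^2)$ for all $s>0$, $n\ge1$ and $1\le k\le d$.
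\end{corollary}

\section{Applications}\label{sec:app}

\subsection{Regression and natural policy gradients}

Let a process output a pair $(\xi,Y)\in\R^p\times\R$. Put $A=\E\xi\xi^T$ and $v=\E Y\xi$, and suppose we want $u^TA^{-1}v$ for a given unit vector $u$. This is a least-squares coefficient. If $\xi$ is the gradient of the log-probability of a path under a parametrized policy and $Y$ is the return, it is a component of the natural policy gradient. Assume that, for a constant $L\ge1$ and all unit vectors $w$,
\[
A\succeq I,\qquad\E\langle w,\xi\rangle^4\le L,\qquad\E Y^4\le L,\qquad|\xi|^2\le Lp.
\]

\begin{corollary}[Regression coefficients]
For $\varepsilon\le1/2$, the number $u^TA^{-1}v$ can be estimated to error $\varepsilon$ with $\O_L(1/\varepsilon+p\log(2p)\log^2(1/\varepsilon))$ queries.
\end{corollary}

\begin{proof}
Take $X=(\xi\xi^T,Y\xi)$, with the norm $\max\{\norm A,|v|\}$ on pairs $(A,v)$. On the convex set $\{A\succeq I,\ |v|\le\sqrt L\}$, the $j$th derivative of $u^TA^{-1}v$ has norm at most $(1+\sqrt L)j!$. The dual unit ball is the convex hull of the functionals $\pm w^TAw$ and $\langle w,v\rangle$ with $|w|=1$, so we can take $\sigma=\sqrt L$.

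Independent centered symmetric $p\times p$ matrices with $\norm{S_i}\le B$ satisfy \cite{Tro16}
\[
\E\Big\|\sum_iS_i\Big\|^2=\O\Big(\log(2p)\Big\|\sum_i\E S_i^2\Big\|+B^2\log^2(2p)\Big).
\]
For $S_i=(\xi_i\xi_i^T-A)/b$ with $i\in[b]$, both $B$ and $\norm{\sum_i\E S_i^2}$ are $\O_L(p/b)$. The vector part has mean square error $\O_L(p/b)$. Thus $d_*=\O_L(p\log(2p))$, and Theorem~\ref{thm:gevrey} applies with $\beta=1$ after rescaling the function.
\end{proof}

The mean here has about $p^2/2$ entries, but the dimension contributes only a nearly linear additive term.

\subsection{Functions of noncommuting observables}

Let $U\ket0=\psi$, and let $O_1,\dots,O_d$ be known observables, which need not commute. Suppose that the vector with entries $\mu_a=\bra\psi O_a\ket\psi$ lies in the unit ball. Suppose also that $\sum_au_aO_a$ has variance at most $|u|^2$ in the state $\psi$, for every $u\in\R^d$.

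\begin{corollary}[Noncommuting observables]
For every $s$-smooth $F$ into $\R^k$, $n$ queries to $U$ give $F(\mu)$ to error $\O_s(k/n+(d/n)^s)$ with probability at least $2/3$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:res} allows any Hermitian $M$, so Lemma~\ref{lem:loc} holds with $\sum_ay_aO_a$ in place of $\langle y,X\rangle$. In Lemma~\ref{lem:unb}, let the $a$th entry of $Z_i$ be the average of $O_a-c_a$ over block $i$. Different blocks commute, so the estimator is Hermitian and has the same expectation as before.

It remains to bound its variance. Fix $y$, and let $T=\langle y,D^jF(c)\rangle/j!$. Applied to $\Psi$, a summand in \eqref{eq:tele} has squared norm $\langle T,(\Gamma_1\otimes\dots\otimes\Gamma_j)T\rangle$. Here $\Gamma_q$ is the Gram matrix of the entries of the $q$th argument applied to $\Psi$. We have $\Gamma_q\preceq\Gamma_q+\overline{\Gamma}_q=2\operatorname{Re}\Gamma_q$. For the argument $Z_i-h$, this real part is at most $I/b_i$. For the other arguments, its trace is at most $4+\ell^2$ when $n\ge d$. Diagonalizing these real matrices bounds the squared norm by $2^j(4+\ell^2)^{j-1}/b_i$. So \eqref{eq:rate} still holds, and the proof of Theorem~\ref{thm:upper} goes through.
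\end{proof}

\section{Discussion \& Outlook}\label{sec:disc}

The dimension factor in quantum mean estimation has two sources, which coincide when the whole vector is wanted. The number of outputs multiplies the $1/\varepsilon$ term. The number of intermediate coordinates is paid for only at the precision needed to make a Taylor expansion valid.

Our results concern queries. We have not bounded the gate complexity of the unitaries $V_q$, and the reservoir holds about $d$ samples at once. A factor $\log^s(2d)$ also remains between our error bounds in the coordinate case.

The bump functions in the lower bound are not analytic. We do not know whether the additive term $d$ is necessary when $\beta=1$. For a scalar polynomial of degree $\ell$ whose homogeneous parts have norm at most one, Lemma~\ref{lem:unb} with $c=0$ and $n\le d$ gives $R=\O_\ell((d/n)^{(\ell-1)/2})$. This leads to $\O_\ell(1/\varepsilon+d^{(\ell-1)/(\ell+1)}\varepsilon^{-2/(\ell+1)})$ queries, and we have no matching lower bound. Finally, it is open whether \eqref{eq:main} can be attained when $\mu$ is available only through a lattice oracle on the unit ball.

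\appendix
\section{A fourth moment bound for multilinear polynomials}

Lemma~\ref{lem:coins} uses a form of Bonami's inequality for asymmetric variables. We follow the usual induction; see \cite[Chapter~9]{OD14}.

\begin{lemma}[Fourth moment bound]\label{lem:bonami}
Let $W_1,\dots,W_N$ be independent, with $\E W_i=0$, $\E W_i^2=1$ and $\E W_i^4\le4$. Every real multilinear polynomial $f$ of degree at most $\ell$ in these variables satisfies $\E f^4\le25^\ell(\E f^2)^2$.
\end{lemma}

\begin{proof}
The claim is clear for constants, and we use induction on $N$. Write $f=W_Ng+h$, where $g$ and $h$ do not involve $W_N$ and $\deg g\le\ell-1$. By Cauchy--Schwarz, $|\E W_N^3|\le2$. Together with $2|g^3h|\le g^4+g^2h^2$, this gives
\[
\E f^4\le8\,\E g^4+10\,\E g^2h^2+\E h^4.
\]
Put $A=\E g^2$ and $B=\E h^2$, so that $\E f^2=A+B$. By induction and Cauchy--Schwarz, the right-hand side is at most $25^\ell(\frac8{25}A^2+2AB+B^2)\le25^\ell(A+B)^2$.
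\end{proof}

\end{document}
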